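# Unfolding sphere sizes from unmatched chords: minimax rates in the Spektor-Lord-Willis problem with several parallel probes

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Spektor-Lord-Willis problem is studied for a fixed bundle of parallel line probes. Each probe yields an unordered list of chord lengths, and it is not known which chords come from the same ball. The minimax rate of the mean integrated squared error is found for $m$-smooth radii intensities on $[a,b]\subset(0,1)$, for all but finitely many $a$. With exact measurements there are three cases. If four probes, no three of them coplanar, lie in a cylinder of radius less than $a$, the rate is $n^{-2m/(2m+1)}$, as for directly observed radii. Failing that, if three coplanar probes lie in such a cylinder, it is $n^{-2m/(2m+2)}$, as for planar sections. Otherwise it is the single-probe rate $n^{-2m/(2m+3)}$. With Gaussian errors of size $\sigma\le n^{-1/2}$ and a positive probability of missing a chord, the rate is given for every bundle by an explicit minimum over partitions of its subsets. In that model, no bundle improves on a single probe when $\sigma\ge 1/n$.

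**MSC 2020 subject classifications:** Primary 62G05, 62G20; secondary 60D05, 60G55.

**Keywords and phrases:** Spektor-Lord-Willis problem, inverse problem, minimax risk, broken sample, Poisson U-statistic, matroid.

## 1. Introduction

Balls of random sizes are scattered in an opaque medium, which is examined along a straight line. Recovering the distribution of their radii from the chord lengths is the Spektor-Lord-Willis (SLW) problem [18, 14]. In the formulation used by Ćmiel, Szkutnik and Wojdyła [7], the centres form a homogeneous Poisson process and the radii have an intensity $f$ on $[0,1]$. The half-lengths of the chords then form a Poisson process with intensity $2nu\int_u^1f(x)\,dx$. Those authors obtained the minimax rate $n^{-2m/(2m+3)}$ over certain classes of $m$-smooth functions; see [9, 20, 6] for earlier results. The corresponding rate is $n^{-2m/(2m+2)}$ for planar sections, i.e., in Wicksell's problem [11, 1], and $n^{-2m/(2m+1)}$ for directly observed radii.

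As noted in [7], chord data may be collected on a polished section. It is then natural to draw several parallel lines, and one ball may be cut by more than one of them. If we knew which chords belong together, two lines would determine a planar section of the ball, and three non-coplanar lines would determine the ball itself. Matched observations of this kind underlie the disector [19] and multi-tip probes [4]. In the SLW problem, however, only lengths are recorded. We ask whether the lengths alone, taken from several lines, can beat the rate $n^{-2m/(2m+3)}$.

Let $P\subset\mathbb R^2$ be a finite nonempty set, and identify $p\in P$ with the probe $\{p\}\times\mathbb R$. Consider the balls with centres at heights in $[0,n/\pi]$. Describe a ball by its squared radius $t$ and the horizontal position $c$ of its centre. The pairs $(t,c)$ form a Poisson process with intensity
$$
\frac n\pi F(t)\,dt\,dc,\qquad F(t)=\frac{f(\sqrt t)}{2\sqrt t}.
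$$
The ball meets the probe $p$ if
$$
v_p(t,c)=t-|c-p|^2
$$
is positive, and $v_p$ is then the squared half-length of the chord. Independently of everything else, each chord is recorded with probability $q$, and its recorded value is $v_p+\sigma\xi$, with $\xi$ standard normal. The data are the unordered lists $\mathcal Y_p$, $p\in P$, of recorded values. For one probe, $q=1$ and $\sigma=0$, this is the model of [7].

Let $\mathcal H(m,L)$ consist of the functions $f:[0,\infty)\to[0,\infty)$ that vanish on $[1,\infty)$, have a Lipschitz derivative of order $m-1$, and satisfy $\|f^{(i)}\|_\infty\le L$ for $0\le i\le m$. We study
$$
R_n=\inf_{\hat f}\sup_{f\in\mathcal H(m,L)}\mathbb E\int_a^b\big[\hat f(x)-f(x)\big]^2dx .
$$
Throughout, the integer $m\ge1$, $L>0$, $0<a<b<1$, $q\in(0,1]$ and $P$ are fixed, while $\sigma\in[0,n^{-1/2}]$ may depend on $n$. All of them are known. Constants do not depend on $n$, $\sigma$ or $f$, and $n$ is large.

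For nonempty $J\subset P$, let $r(J)$ be the radius of the smallest disc containing $J$. Let $\operatorname{rk}J\in\{1,2,3\}$ be one plus the dimension of the affine hull of $J$. For a partition $\mathcal B$ of $J$, put $\delta(\mathcal B)=\sum_{B\in\mathcal B}\operatorname{rk}B-\operatorname{rk}J$. Define
$$
n_J=\min_{\mathcal B}\ n^{2-|\mathcal B|}\sigma^{-\delta(\mathcal B)},\qquad
\varrho_n=\min_{J:\ r(J)<a}\ n_J^{-2m/(2m+4-\operatorname{rk}J)}, \tag{1}
$$
with $0^0=1$ and $0^{-k}=\infty$ for $k>0$. The one-block partition shows that $n_J\le n$.

Our main result is that $R_n\asymp\varrho_n$, provided that $a$ is none of the finitely many numbers $r(J)$ and that either $\sigma=0$ or $q<1$. The upper bound needs neither proviso. For exact measurements, (1) gives the three cases in the abstract. Under the condition on $a$, three suitably close coplanar lines are thus as good, in rate, as a whole plane. Three non-coplanar lines are no better than one, and a fourth line can remove the ill-posedness altogether.

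Unmatched lists are known as broken samples [8]. For two lists, detection of dependence is studied in [2, 12, 10], and density estimation from many independent batches in [3]. The use of redundant projections to identify unlabelled points goes back at least to Rényi [16]. The closest work on several lists is that of Wang and Hu [22]. They show that almost exact recovery of a matching of Gaussian features is governed by the shared information of [5], which is also a minimum over partitions. The condition $n_J=n$ has the same form. Formula (1) concerns estimation of a function from a single broken sample, and it also covers the range $n_J\ll n$. We are not aware of earlier minimax rates for unmatched chords on several probes.

The estimator is constructed in Section 2, and the lower bound is proved in Section 3. Section 4 describes how the rate depends on the precision of the measurements, and Section 5 contains conclusions. Two technical proofs are given in the appendices.

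## 2. The estimator

For nonempty $B\subset P$, write $v_B=(v_p)_{p\in B}$. Let $V_B\subset\mathbb R^B$ be the space of restrictions to $B$ of affine functions on $\mathbb R^2$. Its dimension is $\operatorname{rk}B$. Since $v_p+|p|^2$ is affine in $p$, the vector $v_B$ lies in the affine space
$$
E_B=V_B-(|p|^2)_{p\in B}.
$$
For example, three equidistant coplanar probes with spacing $\ell$ satisfy $v_1-2v_2+v_3=-2\ell^2$. Four probes at consecutive corners of a rectangle satisfy $v_1+v_3=v_2+v_4$.

For a partition $\mathcal B$ of $J$, the space $E_J$ has codimension $\delta(\mathcal B)$ in $E_{\mathcal B}:=\prod_{B\in\mathcal B}E_B$. A family of blocks used as a subscript will always denote such a product, of sets or of measures.

**Lemma 1.** *Let $y$ be the projection of $c$ on the affine hull of $B$, and put $z=c-y$ and $w=t-|z|^2$. Then $v_p=w-|y-p|^2$ for $p\in B$. The pair $(w,y)$ is a polynomial system of coordinates on $E_B$, and $dv:=dw\,dy$ is a constant multiple of the Lebesgue measure. The image of $\phi(t,c)\,dt\,dc$ under $v_B$ has density $\int\phi(w+|z|^2,y+z)\,dz$. In particular, the image of $F(t)\,dt\,dc$ has density*
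$$
W_B=\int_{\mathbb R^{3-\operatorname{rk}B}}F(w+|z|^2)\,dz .
$$
*For each $u_0>0$, $W_B$ is bounded and Lipschitz on $\{v\in E_B:\min_pv_p\ge u_0\}$, uniformly over $\mathcal H(m,L)$.*

*Proof.* By Pythagoras' theorem, $v_p+|p|^2=(w-|y|^2)+2\langle y,p\rangle$. Hence $(w,y)\mapsto v_B$ is a volume-preserving shear followed by an affine bijection. The substitution $(t,c)\mapsto(w,y,z)$ has unit Jacobian. On the last set we have $w\ge u_0$, and $W_B$ vanishes outside a bounded part of it. Finally, $F$ is bounded and Lipschitz on $[u_0,\infty)$. □

As in matroid theory, call $J$ *connected* if it has no partition into two blocks with $\delta=0$.

**Lemma 2.** *The connected sets are the singletons, the sets of at least three collinear points, and the sets containing four points no three of which are collinear. If $J$ is connected, then $\delta(\mathcal B)\ge1$ whenever $|\mathcal B|\ge2$. Moreover, $V_B\times\{0\}\not\subset V_J$ for every nonempty proper subset $B$ of $J$.*

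*Proof.* A set of rank two is disconnected exactly when it has two points. A set of rank three is disconnected exactly when all its points but one are collinear, which excludes four points in general position.

Suppose that $J$ is connected and has rank three, so that $|J|\ge4$. If no three of its points are collinear, any four will do. Otherwise, take a line containing at least three of them, two points off that line, and two points on it that are not collinear with the first two.

The bound on $\delta$ follows from subadditivity of the rank. If $V_B\times\{0\}\subset V_J$, then restriction to $J\setminus B$ gives $\operatorname{rk}J\ge\operatorname{rk}B+\operatorname{rk}(J\setminus B)$, which contradicts connectedness. □

Each tuple in $\mathcal Y^J:=\prod_{p\in J}\mathcal Y_p$ defines an unobserved partition of $J$, whose blocks consist of the chords from one ball. Call the tuple *true* if there is one block, and *false* otherwise.

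**Proposition 1.** *Let $\sigma=0$ and let $J$ be connected. Almost surely, a tuple in $\mathcal Y^J$ is true if and only if it lies in $E_J$. The true tuples form a Poisson process on $E_J\cap(0,\infty)^J$ with intensity $nq^{|J|}\pi^{-1}W_J$.*

*Proof.* By Lemma 1 and the Mecke formula [13, Ch. 4], the mean measure of the tuples with partition $\mathcal B$ is absolutely continuous on $E_{\mathcal B}$. If $|\mathcal B|\ge2$, then $E_J$ is a null subset of $E_{\mathcal B}$. The last statement follows by thinning and mapping the process of balls. □

When $\sigma>0$, we have to accept tuples within a distance of order $\sigma$ from $E_J$. The false ones with partition $\mathcal B$ then number about $n^{|\mathcal B|}\sigma^{\delta(\mathcal B)}$, which suggests (1). We remove their mean contribution by subtracting counts in shifted windows, as is done with accidental coincidences in particle counting.

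Let $J$ attain the minimum defining $\varrho_n$, and put
$$
d=\operatorname{rk}J-1,\qquad h=n_J^{-1/(2m+3-d)} .
$$
Then $\varrho_n=h^{2m}$. Comparison with a singleton gives $n^{-1/3}\le h\le n^{-1/(2m+3)}$ and $n_J>1$. A disconnected set has $n_J\le1$, so $J$ is connected. If $|J|\ge2$ and $\sigma>0$, the partition into singletons gives
$$
n_J\le n^{2-\operatorname{rk}J}(n\sigma)^{\operatorname{rk}J-|J|}. \tag{2}
$$
Hence $n\sigma<1$ in that case.

Let $K$ be a smooth kernel supported in $[-1,1]$, with $\int K=1$ and vanishing moments of orders $1,\dots,m-1$. Write $K_h=h^{-1}K(\cdot/h)$ and, for $t_0\in[a^2,b^2]$,
$$
\kappa(w)=\frac1\pi\int_{\mathbb R^d}(K_h)'(w-t_0-|z|^2)\,dz .
$$
For $d=0$ this is essentially the kernel of [7]. For $d=1$ it is the usual kernel for Wicksell's problem (cf. [11]), and for $d=2$ it is $K_h(w-t_0)$. Integration in polar coordinates on $\mathbb R^d\times\mathbb R^{2-d}$ gives
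$$
\int\kappa(w)W_J(w)\,dw=\int K_h(t-t_0)F(t)\,dt=F(t_0)+O(h^m). \tag{3}
$$
The function $\kappa$ vanishes for $w\le t_0-h$. By scaling, and by one integration by parts when $d=1$,
$$
|\kappa|+h|\kappa'|\le Ce,\qquad e(w):=h^{d/2-2}\Big(1+\frac{|w-t_0|}h\Big)^{-3/2}. \tag{4}
$$
Note that $\int e\le Ch^{d/2-1}$ and $\int e^2\le Ch^{d-3}$.

Since $r(J)<a$, there are $u_0>0$ and a closed ball $Y$ in the affine hull of $J$ such that $|y-p|^2\le a^2-4u_0$ for $y\in Y$ and $p\in J$. Let $\chi$ be a smooth probability density supported in the interior of $Y$; for $d=0$, take $\chi=1$. Let $\chi_0$ be smooth, equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. Define on $E_J$
$$
\Phi(w,y)=\kappa(w)\chi_0(w)\chi(y).
$$

Let $\Pi$ be the orthogonal projection on $E_J$. For $u\in\mathbb R^J$, write $u^\parallel$ and $u^\perp$ for its components in $V_J$ and $V_J^\perp$. By Lemma 2, for each nonempty proper $B\subset J$ we can choose $a_B\in V_B\times\{0\}$ with $a_B^\perp\ne0$. Define on $V_J^\perp$
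$$
\Psi(s)=\sum_{\mathcal A}(-1)^{|\mathcal A|}\,\mathbb 1\Big\{\Big|s+\sum_{B\in\mathcal A}a_B^\perp\Big|\le1\Big\},
$$
where $\mathcal A$ runs over all families of such subsets. Give the $a_B^\perp$ fixed, rapidly increasing lengths. All nonempty sums are then far from the origin, so that $\bar\Psi:=\mathbb E\Psi(\xi^\perp)>0$ for a standard normal vector $\xi$. Set
$$
H(v)=\Phi(\Pi v)\,\Psi\Big(\frac{v-\Pi v}\sigma\Big),\qquad
\hat F(t_0)=\frac{\pi}{nq^{|J|}\bar\Psi}\sum_{v\in\mathcal Y^J}H(v).
$$
For $\sigma=0$, take $H=\Phi\mathbb 1_{E_J}$ and $\bar\Psi=1$. Finally, let $\hat f(x)$ be the projection of $2x\hat F(x^2)$ on $[0,L]$.

In the analysis, we delete all chords with $\sigma|\xi|>u_0$. This changes the data with probability $O(ne^{-cn})$. As $\hat f$ is bounded, the effect on the risk is negligible. Let $U_{\mathcal B}$ be the sum of $H$ over the remaining tuples with partition $\mathcal B$.

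**Proposition 2.** *For every partition $\mathcal B$ of $J$ with $|\mathcal B|\ge2$,*
$$
\mathbb EU_{\mathcal B}^2\le Cn^2n_J^{-1}h^{d-3}.
$$

The proof is in Appendix A.

**Theorem 1.** *For every $q\in(0,1]$ and $0\le\sigma\le n^{-1/2}$,*
$$
\sup_{f\in\mathcal H(m,L)}\ \sup_{x\in[a,b]}\mathbb E\big[\hat f(x)-f(x)\big]^2\le C\varrho_n .
$$

*Proof.* On the support of $H$, all coordinates exceed $2u_0$. Their error-free values therefore exceed $u_0$, and Lemma 1 applies. For $\sigma>0$, a translation in $E_J$ gives
$$
\frac{\pi\,\mathbb EU_{\{J\}}}{nq^{|J|}}
=\mathbb E\Big[\Psi(\xi^\perp)\mathbb 1\{\sigma\|\xi\|_\infty\le u_0\}\int\Phi(v)W_J(v-\sigma\xi^\parallel)\,dv\Big]
=\bar\Psi\int\Phi W_J\,dv+O(\sigma h^{d/2-1}).
$$
For $\sigma=0$, the same formula holds without the remainder. Since $W_J=0$ for $w\ge1$, the last integral is the one in (3). The true tuples form a Poisson process, so
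$$
\operatorname{Var}U_{\{J\}}\le Cn\int e^2\le Cnh^{d-3}.
$$
Adding the false tuples by Proposition 2, and using $n_J\le n$, we obtain
$$
\mathbb E\big[\hat F(t_0)-F(t_0)\big]^2\le C\big(h^{2m}+\sigma^2h^{d-2}+n_J^{-1}h^{d-3}\big).
$$
This is $O(h^{2m})$, because $\sigma^2\le n_J^{-1}=h^{2m+3-d}$. □

## 3. Lower bounds and minimaxity

Revealing the matching would give too weak a lower bound. Instead, we use the fact that the data cannot distinguish one additional ball from several additional balls, each of which supplies some of its chords.

Fix a nonzero smooth function $\eta$ supported in $(-1,1)$, and put $G(t)=\eta'((t-t_0)/h)$. Then $\int G=0$.

**Lemma 3.** *Let $\zeta$ be a smooth, compactly supported function on $\mathbb R^2$. Let $\Gamma_S$ be the density on $E_S$ of the image of $\pi^{-1}G(t)\zeta(c)\,dt\,dc$ under $v_S$. Then, for $0<h\le1$,*
$$
\|\Gamma_S\|_2^2\le Ch^{4-\operatorname{rk}S}.
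$$

*Proof.* Put $j=3-\operatorname{rk}S$. Only a bounded set of values of $y$ contributes, so it suffices to show that $\int\Gamma_S^2\,dw\le Ch^{1+j}$. For $j=0$ this is clear.

For $j=1,2$, Lemma 1 and polar coordinates give
$$
\Gamma_S(w,y)=\int_0^\infty G(w+s)\beta_y(s)\,ds,\qquad
|\beta_y(s)|\le Cs^{j/2-1},\quad|\beta_y'(s)|\le Cs^{j/2-2}.
$$
Thus $\Gamma_S=0$ for $w>t_0+h$, and $|\Gamma_S|\le Ch^{j/2}$ for $|w-t_0|\le2h$. The compactly supported primitive of $G$ has $L^1$-norm $O(h^2)$. For $w<t_0-2h$, integration by parts therefore gives $|\Gamma_S|\le Ch^2(t_0-w)^{j/2-2}$. Squaring and integrating completes the proof. □

**Proposition 3.** *Assume that $a\ne r(J)$ for all $J$. Assume also that either $\sigma=0$ and $q=1$, or $\sigma>0$ and $q<1$. There is a fixed interval $I\subset(a^2,b^2)$ with the following property. If $F\ge c_0>0$ on $[a^2,b^2]$, $[t_0-h,t_0+h]\subset I$ and $h\ge n^{-1/3}$, then every statistic $T$ with values in $[0,1]$ satisfies*
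$$
\Big|\frac d{d\theta}\mathbb E_{F+\theta G}T\Big|_{\theta=0}\Big|^2\le C(c_0)\sum_{S:\ r(S)<a}n_Sh^{4-\operatorname{rk}S}. \tag{5}
$$

*Proof. Step 1: localization.* Choose $a'\in(a,b)$ such that no $r(J)$ lies in $[a,a']$, and fix $t_*\in(a^2,a'^2)$. For $c_*\in\mathbb R^2$, let $J_*=\{p\in P:|p-c_*|\le a'\}$. Every nonempty $S\subset J_*$ has $r(S)<a$. Take an open neighbourhood $\mathcal R\subset(a^2,a'^2)\times\mathbb R^2$ of $(t_*,c_*)$ whose balls meet no probe outside $J_*$.

By Lemma 1, there is an $\varepsilon>0$ such that, for every nonempty $B\subset J_*$, the image under $v_B$ of the Lebesgue measure on $\mathcal R$ has a density bounded away from zero within distance $2\varepsilon$ of $v_B(t_*,c_*)$. Let $Q_B$ be the open ball in $E_B$ with that centre and radius $\varepsilon$. Choose a product neighbourhood $I_*\times O_*\subset\mathcal R$ of $(t_*,c_*)$, with $I_*$ an interval, that $v_{J_*}$ maps into $Q_{J_*}$.

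Finitely many sets $O_*$ cover the points within distance one of $P$. Let $I$ be the intersection of the corresponding intervals $I_*$, and take a smooth partition of unity subordinate to this cover.

Let $\tau(t,c)$ be the expectation of $T$ after an independently measured ball $(t,c)$ has been added. The perturbation formula for Poisson processes [13, Ch. 19] expresses the derivative in (5) as
$$
\frac n\pi\int G(t)\,[\tau(t,c)-\mathbb ET]\,dt\,dc .
$$
Since $\int G=0$, this is a finite sum of terms
$$
\Delta=\frac n\pi\int G(t)\zeta(c)\tau(t,c)\,dt\,dc ,
$$
with $\zeta$ supported in one of the sets $O_*$. If $J_*=\emptyset$, then $\Delta=0$. Otherwise, each $\Gamma_B$, $B\subset J_*$, is supported in $Q_B$ and has integral zero.

*Step 2: $\sigma=0$ and $q=1$.* By repeated splitting, find a partition $\mathcal B$ of $J_*$ into connected blocks with $\delta(\mathcal B)=0$. Then $E_{J_*}=E_{\mathcal B}$. There are at most three blocks, so $Q_{\mathcal B}$ lies within distance $2\varepsilon$ of $v_{J_*}(t_*,c_*)$.

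By thinning, the vectors $v_{J_*}$ of the balls in $\mathcal R$ contain a Poisson process $X_1,\dots,X_M$ of constant intensity $c_1n$ on $Q_{\mathcal B}$, independent of the other balls. With $\psi=\Gamma_{J_*}/c_1$, the Mecke formula gives
$$
\Delta=\mathbb E\Big[T\sum_{l=1}^M\psi(X_l)\Big].
$$
Given $M$, all the blocks $X_{l,B}$ are independent and uniform on the sets $Q_B$. The data do not change when the indices $l$ are permuted separately for each block. Averaging over these permutations, we may replace the sum, for $M\ge1$, by
$$
M^{1-|\mathcal B|}\sum_{(l_B)\in\{1,\dots,M\}^{\mathcal B}}\psi\big((X_{l_B,B})_{B\in\mathcal B}\big).
$$
Let $\psi=\sum_{\emptyset\ne\mathcal S\subset\mathcal B}\psi^{\mathcal S}$ be the Hoeffding decomposition under the uniform law on $Q_{\mathcal B}$. By orthogonality, the displayed variable has conditional second moment
$$
\sum_{\mathcal S}M^{2-|\mathcal S|}\|\psi^{\mathcal S}\|^2\le M\sum_{B\in\mathcal B}\|\psi^{\{B\}}\|^2+\|\psi\|^2 .
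$$
Each $\psi^{\{B\}}$ is a constant multiple of $\Gamma_B$. Lemma 3 now gives
$$
\Delta^2\le C\Big(n\sum_{B\in\mathcal B}h^{4-\operatorname{rk}B}+h\Big).
$$
This proves (5), because $n_B=n$ for connected $B$ and $h\le nh^3$.

*Step 3: $\sigma>0$ and $q<1$.* Give every ball in $\mathcal R$ an error and a recording indicator for each $p\in J_*$, whether or not the ball meets $p$. Call the set of probes with indicator one the *type* of the ball. The type is independent of $(t,c)$. Every subset of $J_*$ has positive probability of being the type, since $0<q<1$.

A ball of type $B$ affects the data only through
$$
Z_B=(v_p+\sigma\xi_p,\ \operatorname{sign}v_p)_{p\in B}.
$$
By thinning, the balls of type $B$ contain a subprocess whose vectors $v_B$ have constant intensity $c_1n$ on $Q_B$. Its values $Z_B$ form a Poisson process $\mathcal Z_B$, with intensity denoted by $n\nu_B$. These processes are independent of each other and of the other balls.

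Let $\tilde\Gamma_S$ be the signed measure obtained from $\Gamma_S$ by the random map $v_S\mapsto Z_S$. Conditioning on the type of the added ball shows that $\Delta$ is an average of the numbers
$$
\Delta_J=n\int\tau_J\,d\tilde\Gamma_J,\qquad J\subset J_*.
$$
Here $\tau_J(z)$ is the expectation of $T$ after adding the records $z$, and $\Delta_\emptyset=0$. In Appendix B we prove that, for every partition $\mathcal S$ of a nonempty $S\subset J_*$,
$$
\Big\|\frac{d\tilde\Gamma_S}{d\nu_{\mathcal S}}\Big\|^2_{L^2(\nu_{\mathcal S})}\le C\sigma^{-\delta(\mathcal S)}\|\Gamma_S\|_2^2 . \tag{6}
$$

Take a partition $\mathcal B$ of $J$ that attains $n_J$, and put $\psi=d\tilde\Gamma_J/d\nu_{\mathcal B}$. Adding $z$ has the same effect on the data as adding its block $z_B$ to $\mathcal Z_B$ for every $B\in\mathcal B$. The Mecke formula, applied to each of these processes, therefore gives
$$
\Delta_J=n^{1-|\mathcal B|}\,\mathbb E[TU],\qquad U=\sum_{z\in\prod_{B\in\mathcal B}\mathcal Z_B}\psi(z).
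$$
We have $\mathbb EU=0$. For $\mathcal S\subset\mathcal B$ with union $S$, integrating $\psi$ over the blocks outside $\mathcal S$ gives $d\tilde\Gamma_S/d\nu_{\mathcal S}$. Expand $\mathbb EU^2$ according to the set $\mathcal S$ of blocks in which two tuples share their point. By (6) and Lemma 3,
$$
\Delta_J^2\le\sum_{\emptyset\ne\mathcal S\subset\mathcal B}n^{2-|\mathcal S|}\Big\|\frac{d\tilde\Gamma_S}{d\nu_{\mathcal S}}\Big\|^2
\le C\sum_{\emptyset\ne\mathcal S\subset\mathcal B}n^{2-|\mathcal S|}\sigma^{-\delta(\mathcal S)}h^{4-\operatorname{rk}S}.
$$
The partition $\mathcal B$ minimizes the product $\prod_Bn^{-1}\sigma^{-\operatorname{rk}B}$. Each subfamily $\mathcal S$ must then minimize the same product among partitions of its union. Hence $n^{2-|\mathcal S|}\sigma^{-\delta(\mathcal S)}=n_S$, and (5) follows. □

**Theorem 2.** *Assume that $a\ne r(J)$ for all nonempty $J\subset P$. If $\sigma=0$, or if $q<1$ and $0<\sigma\le n^{-1/2}$, then $R_n\asymp\varrho_n$.*

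*Proof.* In view of Theorem 1, only the lower bound is needed. For $\sigma=0$ we may take $q=1$, since thinning the data cannot reduce $R_n$. Put $h=\varrho_n^{1/(2m)}$. Then $h\ge n^{-1/3}$, $h\to0$, and
$$
n_Sh^{2m+4-\operatorname{rk}S}\le1\quad\text{whenever } r(S)<a. \tag{7}
$$
Take $f_0\in\mathcal H(m,L/2)$ that is positive on $[a,b]$, and let $F_0$ correspond to it. Place $k_n\asymp1/h$ disjoint translates $G_k$ of $G$ in $I$, and define
$$
F_\omega=F_0+\epsilon h^m\sum_{k=1}^{k_n}\omega_kG_k,\qquad\omega\in[0,1]^{k_n}.
$$
For small fixed $\epsilon$, all the functions $2xF_\omega(x^2)$ belong to $\mathcal H(m,L)$, and $F_\omega\ge c_0>0$ on $[a^2,b^2]$.

By (5) and (7), $|\partial\,\mathbb E_\omega T/\partial\omega_k|\le C\epsilon$ for every test $T$. After decreasing $\epsilon$, the data distributions at neighbouring vertices of the cube are within $1/2$ in total variation. The squared $L^2$-distance between the corresponding functions is of order $h^{2m+1}$. Assouad's lemma [21, Theorem 2.12] bounds the risk from below by a constant times $k_nh^{2m+1}\asymp\varrho_n$. □

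**Corollary 1.** *Let $\sigma=0$, $q\in(0,1]$, and $a\ne r(J)$ for all $J$.*

*(a) If some $J$ with $r(J)<a$ consists of four probes, no three of them coplanar, then $R_n\asymp n^{-2m/(2m+1)}$.*

*(b) If there is no such set, but some $J$ with $r(J)<a$ consists of three coplanar probes, then $R_n\asymp n^{-2m/(2m+2)}$.*

*(c) Otherwise, $R_n\asymp n^{-2m/(2m+3)}$.*

*Proof.* For $\sigma=0$, we have $n_J=n$ if $J$ is connected, and $n_J\le1$ if it is not. Apply Lemma 2 and Theorem 2. □

## 4. The effect of measurement errors

The gains in Corollary 1 rest on exact linear relations. Formula (1) says how much precision they require.

**Corollary 2.** *If $q<1$ and $n^{-1}\le\sigma\le n^{-1/2}$, then $R_n\asymp n^{-2m/(2m+3)}$ for every $P$ and all $0<a<b<1$.*

*Proof.* Inequality (2) holds for every $J$, and it gives $n_J\le1$ when $|J|\ge2$. Apply Theorems 1 and 2, increasing $a$ slightly in the lower bound if it equals some $r(J)$. □

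**Corollary 3.** *Let $q<1$, $r(P)<a$, and $\sigma=n^{-\gamma}$ with $\gamma\ge1$.*

*(a) If $P$ consists of $k\ge3$ coplanar probes, then*
$$
R_n\asymp\min\big\{n^{-2m/(2m+3)},\ n^{-2m\alpha/(2m+2)}\big\},\qquad\alpha=\min\{1,(k-2)(\gamma-1)\}.
$$

*(b) If $P$ consists of $k\ge4$ probes, no three of them coplanar, then*
$$
R_n\asymp\min\big\{n^{-2m/(2m+3)},\ n^{-2m\alpha/(2m+1)}\big\},\qquad\alpha=\min\{1,(k-3)(\gamma-1)-1\}.
$$

*Proof.* We have
$$
\log_nn_J=2-\gamma\operatorname{rk}J+\min_{\mathcal B}\sum_{B\in\mathcal B}(\gamma\operatorname{rk}B-1). \tag{8}
$$
All summands are nonnegative. A partition with a block of full rank therefore gives at least the value of the one-block partition. Splitting a two-point block decreases the sum. In both cases, only the one-block partition and the partition into singletons remain, and they give $\log_nn_P=\alpha$. A connected proper subset with more than one point satisfies the same formula with a smaller $k$, so it gives no better rate. □

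The threshold $1/n$ in Corollary 2 thus cannot be lowered by a power of $n$: for every $\gamma>1$, some fixed bundle attains the direct rate.

The minimum in (8) is a Dilworth truncation [17, Ch. 48], and intermediate partitions do matter. Take four coplanar probes and two further ones, with no other coplanar triples. Assume that $q<1$, $r(P)<a$ and $\gamma\ge1$. The reductions in the last proof give
$$
\log_nn_P=\min\{1,\ \gamma-1,\ 3\gamma-4\},
$$
where the middle term comes from keeping the four coplanar probes in one block. Smaller subsets of rank three give no larger value. Hence $R_n\asymp n^{-2m\beta}$, with
$$
\beta=\max\Big\{\frac1{2m+3},\ \frac{\min\{1,2\gamma-2\}}{2m+2},\ \frac{\min\{1,\gamma-1,3\gamma-4\}}{2m+1}\Big\}.
$$
For $m=2$, the exponent $2m\beta$ equals $4/7$ up to $\gamma=10/7$ and rises to the Wicksell value $2/3$ at $\gamma=3/2$. It stays there until $\gamma=11/6$, and reaches the direct value $4/5$ at $\gamma=2$.

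## 5. Discussion and conclusions

With exact measurements, the degree of ill-posedness of the SLW problem is determined by the affine dependencies among nearby probes. In case (a) of Corollary 1, Proposition 1 recovers a Poisson sample of the radii themselves. Its intensity is $nf$ times a known weight that is positive on $[a,b]$. Confidence bands for $f$ can then be built without unfolding.

For practice, Corollary 2 is probably the more relevant statement. Suppose that some chords are missed and that the errors are not smaller than $1/n$. Then no treatment of the lists improves on the single-probe rate, although the lists are dependent. A better rate from a fixed bundle requires further information, such as the positions of the chords.

One case is not fully settled. For $q=1$ and $\sigma>0$, Theorem 1 holds and so does the lower bound of Corollary 1, since errors can always be added to exact data. These determine the rate when they agree, for instance when $\alpha=1$ in Corollary 3. In the remaining range, we do not know whether the condition $q<1$ can be dropped from Theorem 2. Adaptation to unknown $m$ and $\sigma$, and bundles that change with $n$, have not been considered.

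## Appendix A: Proof of Proposition 2

For $\sigma=0$, the claim follows from Proposition 1. Let $\sigma>0$. Recall that $n\sigma<1$ and $\sigma\le h$, and put
$$
\Lambda=n^2/n_J=\max_{\mathcal B'}n^{|\mathcal B'|}\sigma^{\delta(\mathcal B')}.
$$
Let $n\mu_B$ be the intensity of the recorded vectors, indexed by $B$, of the balls recorded on all of $B$. Thus $\mu_B$ is the convolution of $q^{|B|}\pi^{-1}W_B\mathbb 1\{\min_pv_p>0\}\,dv$ with the law of the errors restricted to $[-u_0,u_0]^B$. Let $\ell_B$ be the convolution of $dv$ on $E_B$ with the same restricted law.

For $\mathcal S\subset\mathcal B$, write $\mathcal T=\mathcal B\setminus\mathcal S$ and $H_{\mathcal S}=\int H\,d\mu_{\mathcal T}$. The variable $U_{\mathcal B}$ is a sum over tuples of distinct points of a Poisson process. Its Wiener-Itô expansion [15; 13, Ch. 12] has one multiple integral of order $|\mathcal S|$ for each $\mathcal S$, and the isometry gives
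$$
\mathbb EU_{\mathcal B}^2\le C\sum_{\mathcal S\subset\mathcal B}n^{2|\mathcal B|-|\mathcal S|}\|H_{\mathcal S}\|^2_{L^2(\mu_{\mathcal S})}. \tag{9}
$$
The term $\mathcal S=\emptyset$ is the squared mean.

Let $Q=\{(w,y)\in E_J:a^2-u_0\le w\le3,\ y\in Y\}$. With a large constant $C_0$, define
$$
\bar H(v)=e\big(w(\Pi v)\big)\,\mathbb 1\{\Pi v\in Q,\ |v-\Pi v|\le C_0\sigma\}.
$$
Then $|H|\le C\bar H$. All coordinates exceed $2u_0$ on the support of $\bar H$, so $\mu_B\le C\ell_B$ wherever these measures are used below.

*Two volume bounds.* Fix the errors, and split $E_{\mathcal B}$ into $E_J$ and its orthogonal complement, which has dimension $\delta(\mathcal B)$. Fubini's theorem gives
$$
n^{|\mathcal B|}\int\bar H^2\,d\ell_{\mathcal B}\le Cn^{|\mathcal B|}\sigma^{\delta(\mathcal B)}\int e^2\le C\Lambda h^{d-3}. \tag{10}
$$

Next, let $\mathcal T\ne\emptyset$ and let $S$ be the union of $\mathcal S$, with $\operatorname{rk}\emptyset=0$. Fix the errors and the coordinates in $S$, and consider the points of $E_{\mathcal T}$ at which $\bar H\ne0$. They form a set of bounded diameter. The difference of any two of them, extended by zero on $S$, lies within $2C_0\sigma$ of $V_J$. It therefore lies within $C\sigma$ of $\{u\in V_J:u_S=0\}$, a subspace of dimension $\operatorname{rk}J-\operatorname{rk}S$.

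The codimension of this subspace in $V_{\mathcal T}$ is $\delta(\mathcal B')$, where $\mathcal B'$ consists of $\mathcal T$ and, if $S\neq\emptyset$, the block $S$. Since $|\mathcal T|\le|\mathcal B'|$, we obtain, uniformly in $v_S$,
$$
n^{|\mathcal T|}\,\ell_{\mathcal T}\{\bar H(v_S,\cdot)\ne0\}\le Cn^{|\mathcal T|}\sigma^{\delta(\mathcal B')}\le C\Lambda. \tag{11}
$$

*Cancellation.* Choose $B\in\mathcal T$. It is a proper subset of $J$, so
$$
\Psi=\Psi_B-\Psi_B(\cdot+a_B^\perp)
$$
for a bounded, compactly supported function $\Psi_B$. Fix the errors and the coordinates outside $B$. Let $x(v)\in\mathbb R^J$ be the recorded tuple when the error-free block is $v\in E_B$, and put $\Theta(v)=\Phi(\Pi x(v))W_B(v)$. Translation by $\sigma a_B$ preserves $E_B$, so
$$
\int H(x(v))W_B(v)\,dv=\int\Psi_B\Big(\frac{x(v)-\Pi x(v)}\sigma\Big)\big[\Theta(v)-\Theta(v-\sigma a_B)\big]\,dv .
$$
The function $e$ changes by a bounded factor over distances of order $h$. By (4) and Lemma 1, the last integrand is therefore at most $C(\sigma/h)\bar H(x(v))$ in absolute value. Integrating over the errors and the other blocks of $\mathcal T$ gives
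$$
|H_{\mathcal S}|\le C\frac\sigma h\int\bar H\,d\ell_{\mathcal T}. \tag{12}
$$

*Conclusion.* By (10), the term $\mathcal S=\mathcal B$ in (9) is at most $C\Lambda h^{d-3}$. For any other term, apply the Cauchy-Schwarz inequality in (12), and then (11) and (10). The resulting bound is
$$
C\frac{\sigma^2}{h^2}\Lambda^2h^{d-3}=C\,\frac{(n\sigma)^2}{n_Jh^2}\,\Lambda h^{d-3}.
$$
Since $n\sigma<1$ and $n_Jh^2=h^{-(2m+1-d)}\ge1$, the proof is complete. □

## Appendix B: Proof of inequality (6)

Let $\varphi$ be the standard normal density on $\mathbb R^S$, and put $\varphi_\pm(\xi)=\varphi(\xi)e^{\pm(|\xi|+1/2)}$. Then $\varphi^2=\varphi_+\varphi_-$ and $\varphi_+$ is integrable. Also, $\varphi(\xi+u)\ge\varphi_-(\xi)$ for $|u|\le1$. A superscript $\sigma$ denotes the rescaling $\varphi^\sigma=\sigma^{-|S|}\varphi(\cdot/\sigma)$.

Fix a pattern of signs, that is, an open orthant $O$, and put $\Omega=Q_{\mathcal S}\cap O$. Vectors with a zero coordinate form a null set. If $\Omega$ is empty, neither measure charges this pattern. Otherwise, the densities of $\tilde\Gamma_S$ and $\nu_{\mathcal S}$ on it are
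$$
A(u)=\int_{E_S\cap\Omega}\varphi^\sigma(u-v)\Gamma_S(v)\,dv,\qquad
D(u)=c_1^{|\mathcal S|}\int_\Omega\varphi^\sigma(u-v')\,dv'>0 .
$$
The set $\Omega$ is bounded, convex and open in $E_{\mathcal S}$. Shrinking it towards a point $v\in\Omega$ shows that its part within distance $\sigma$ of $v$ has volume at least $c\sigma^{\dim E_{\mathcal S}}$. Consequently,
$$
\int_{E_S\cap\Omega}\varphi_-^\sigma(u-v)\,dv
\le C\sigma^{-\dim E_{\mathcal S}}\int_\Omega\varphi^\sigma(u-v')\int_{E_S}\mathbb 1\{|v-v'|\le\sigma\}\,dv\,dv'
\le C\sigma^{-\delta(\mathcal S)}D(u).
$$
The Cauchy-Schwarz inequality now gives
$$
\frac{A(u)^2}{D(u)}\le C\sigma^{-\delta(\mathcal S)}\int_{E_S}\varphi_+^\sigma(u-v)\Gamma_S(v)^2\,dv .
$$
Integration over $u$ and summation over the finitely many orthants prove (6). □
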